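# Universality and Fractionality for Packings of Odd st-Walks in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdi and Guenin proved that odd $st$-walks pack integrally in eulerian signed graphs with no $\widetilde{K_5}$ or $F_7$ minor. We show that once $F_7$ is allowed, no bound on the denominators survives, even if the graph is planar, the capacities are eulerian, and the fractional packing number equals the covering number. Under these restrictions, every nonempty rational polytope in the unit cube is a linear image of a set of optimal packings, by a map that respects all denominators. The existence of an integral optimal packing is NP-complete. For plane signed graphs with $k$ odd faces, we prove that the worst-case denominator of an optimal packing is $2^{\Theta(k)}$. The universality and hardness results also hold for eulerian multiflows whose supply and demand edges can be drawn with a single crossing.

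## 1 Introduction

A *signed graph* $(G,\Sigma)$ consists of a graph $G=(V,E)$ and a set $\Sigma\subseteq E$. An edge set is *odd* or *even* according to the parity of its intersection with $\Sigma$. Fix distinct vertices $s,t$. An *$st$-join* is an edge set whose odd-degree vertices are exactly $s$ and $t$, and an *odd $st$-walk* is a minimal odd $st$-join. It is either an odd $st$-path, or an even $st$-path together with an odd circuit meeting it in at most one vertex. A *cover* is an edge set that meets every odd $st$-walk.

An *instance* consists of $(G,\Sigma)$, $s$, $t$ and capacities $w\in\mathbb Z_+^E$. A *packing* is a feasible solution of

$$(D)\quad\begin{cases}\max & \sum_W y_W\\ \text{s.t.} & \sum (y_W: e\in W)\le w_e, \quad e\in E\\ & y\ge 0,\end{cases}$$

where $W$ ranges over the odd $st$-walks. Its value is at most the minimum capacity $\tau$ of a cover, and we call it *full* if its value is $\tau$. If a full packing exists, then the full packings are exactly the optimal ones. A vector $y$ is *$1/q$-integral* if $qy$ is integral.

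The instance is *eulerian* if the capacities of all minimal covers have the same parity. Each minimal cover is an $st$-cut or has the form $\Sigma\triangle\delta(U)$ [5]. So it suffices that $w(\Sigma)$ and all $w(\delta(v))$, $v\in V$, are even.

Let $\widetilde{K_5}=(K_5,E(K_5))$. Let $F_7$ be obtained from a circuit of length four with an even edge $st$ by replacing each of the other three edges with one odd and one even edge. Minors are taken as in [1].

**Theorem 1 (Abdi and Guenin [1, 2])** *An eulerian instance with no $\widetilde{K_5}$ or $F_7$ minor has an integral full packing.*

By doubling $w$, every instance without these minors has a half-integral full packing.

An instance is *plane* if $G$ is a connected plane graph. A face is *odd* if its boundary walk uses $\Sigma$ an odd number of times. In a plane instance only $F_7$ can occur, and it does not occur when there are at most two odd faces [1].

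With unit capacities, $F_7$ has no full packing at all, since $\tau=3$ and $(D)$ has value $7/3$. This leaves room for a stronger theorem. An eulerian plane instance with a full packing might always have an integral one, or at least one with bounded denominators. Our main result rules this out.

**Theorem 2** *Let $Q\subseteq[0,1]^n$ be a nonempty rational polytope. There are an eulerian plane instance and a linear map $\pi$ that sends its set of full packings onto $Q$. For every integer $q\geq 1$, the same map sends the $1/q$-integral full packings onto the $1/q$-integral points of $Q$.*

We also determine how fast integrality is lost beyond two odd faces. Let $d(k)$ be the least number such that every plane instance with at most $k$ odd faces has a $1/q$-integral optimal packing for some $q\le d(k)$. Such instances can be arbitrarily large, so even the finiteness of $d(k)$ needs proof.

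**Theorem 3** *We have $d(k)=2^{\Theta(k)}$. The lower bound holds already for eulerian plane instances that have a full packing.*

Guenin [5] characterized the signed graphs that have full packings for all capacities. Connected odd paths and trails, which give different packing problems, are studied in [3, 8, 15]. We know of no earlier result on the denominators or the complexity of packings of odd $st$-walks in plane instances with $F_7$ minors.

The closest negative results concern multiflows. Seymour [17] proved that a feasible eulerian multiflow problem has an integral solution if the supply and demand edges together form a planar graph. Without the eulerian condition, the integral problem is NP-complete [12]. It is also NP-complete for two commodities on one face of a non-eulerian planar graph [13]. Eulerian problems are NP-complete with three commodities [18], and in grids when demand edges may cross freely [11]. Three commodities in general graphs require unbounded denominators [10]. Our construction is eulerian, and its multiflow version has just one crossing (Theorem 6).

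Universality theorems of a similar kind are due to Itai [9] for directed two-commodity flows, and to De Loera and Onn [4] for three-way transportation polytopes.

## 2 Restating Theorem 2

Let $A$ be an $m\times n$ matrix with entries in $\{0,1\}$, with exactly $N$ ones and with no zero row or column. Let $b\in\{0,\dots,N\}^m$, and put

$$Q(A,b):=\{x\in[0,1]^n: Ax=b\},\qquad K:=48N^2+4N .$$

**Theorem 4** *In time polynomial in $N$ one can construct an eulerian plane instance and a linear map $\pi$ such that:*

*(i) there are $8N+2$ odd faces, all capacities are $O(N^2)$, and $w(\delta(s))=K$;*

*(ii) $\pi$ sends the packings of value $K$ onto $Q(A,b)$;*

*(iii) for every $q\ge1$, $\pi$ sends the $1/q$-integral packings of value $K$ onto the $1/q$-integral points of $Q(A,b)$.*

As $\delta(s)$ is a cover, $\tau=K$ whenever $Q(A,b)\ne\emptyset$.

To deduce Theorem 2, describe $Q$ by integer inequalities. Turn each into an equation by adding sufficiently many slack variables with range $[0,1]$. For each variable $x$, introduce a complement $\bar x$ with $x+\bar x=1$, and use complements to remove negative coefficients. Use copies, such as $x'$ with $x'+\bar x=1$, to remove coefficients larger than one. The resulting polytope $Q(A,b)$ projects onto $Q$, and every $1/q$-integral point of $Q$ lifts to a $1/q$-integral point.

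## 3 Extensions of Theorem 2

Two further results come from the same construction, and are proved in Section 5.4. The first shows that bounding the denominator can cost a constant fraction of $\tau$. Thus Theorem 1 cannot be recovered up to an additive constant either.

**Theorem 5** *Suppose that $Q(A,b)$ is nonempty and has no $1/q$-integral point. For every integer $c\ge1$ there is an eulerian plane instance with $\tau=cK$ that has a full packing, but whose $1/q$-integral packings have value at most $\left(1-\frac1{6qK}\right)\tau$.*

For the second, a *multiflow* is a weighting of paths in an undirected supply graph that meets given demands within given capacities. The problem is *eulerian* if the capacities and demands are integers whose sum at each vertex is even.

**Theorem 6** *Given $A$ and $b$, one can construct in polynomial time an eulerian multiflow problem, with capacities and demands $O(N^2)$, such that:*

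*(i) the supply and demand edges can be drawn in the plane with one crossing, which is between two demand edges;*

*(ii) a linear map sends the multiflows onto $Q(A,b)$ and, for every $q\geq1$, the $1/q$-integral multiflows onto the $1/q$-integral points of $Q(A,b)$.*

In particular, the union of the supply and demand graphs embeds in the torus. Huang et al. [7] give constant-factor approximations for maximum integral multiflows in that setting.

## 4 Applications of Theorem 2

### 4.1 Prescribed denominators

**Corollary 7** *For every $q\ge 1$ there is an eulerian plane instance with at most $112\log_2q+42$ odd faces that has a $1/p$-integral full packing if, and only if, $q$ divides $p$.*

*Proof.* The binary expansion of $q$ gives integers $1=q_0<\dots<q_h=q$ with $h\le2\log_2q$, where each $q_i$ with $i\ge1$ equals $q_j+q_{j'}$ for some $j,j'<i$. Consider the system

$$u_i+v_i=1,\quad u_i'+v_i=1\quad(0\le i\le h),$$
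$$u_j+u'_{j'}+v_i=1\quad(1\le i\le h),\qquad u_h=1.$$

It has $N=7h+5$ ones and a unique solution, in which $u_i=q_i/q$. Apply Theorem 4. □

This proves the lower bound in Theorem 3.

### 4.2 Deciding whether an instance packs

**Corollary 8** *Deciding whether an eulerian plane instance with unit capacities has $\tau$ pairwise disjoint odd $st$-walks is NP-complete, even among instances that have a half-integral full packing.*

*Proof.* The value $\tau$ is the minimum of an $st$-cut problem and a signature problem, but a certificate need not compute it: disjoint odd $st$-walks and a cover of equal size suffice. So the problem is in NP.

It is NP-complete to decide whether a system of equations $x_i+x_j+x_l=1$, each on three distinct variables, has a $0$–$1$ solution [14]. Take a new variable $x_0$ and replace each equation by $x_0+x_i+x_j+x_l=2$. The new system is invariant under $x\mapsto\mathbf 1-x$, so it has a $0$–$1$ solution exactly when the old one does. It always has the solution $\frac12\mathbf 1$. Apply Theorem 4 and replace each edge $e$ by $w_e$ parallel edges. □

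By Theorem 6, the same systems give unbounded denominators and strong NP-completeness for eulerian multiflows with one crossing.

## 5 The Proof of Theorem 2

We prove Theorem 4 by building the plane dual of $G$. Grid layouts in which rows and columns carry different constraints are familiar from routing reductions such as [13]. In ours, each row and each column imposes one linear inequality.

### 5.1 The construction

Number the ones of $A$ from $1$ to $N$ so that those in each column are consecutive. Let the $r$th one be in position $(i(r),j(r))$, and let $r_j$ be the first $r$ with $j(r)=j$. Put $M:=6N$ and $L:=4NM$, so that $K=2L+4N$. Take the following points in the $(X,Y)$-plane:

- the *west, north, east* and *south corners* $(-L,0)$, $(0,L)$, $(L,0)$, $(0,-L)$;
- the points $p^{\pm}_{i,r}:=(\pm(N+i)M,\ rM)$, for $1\le i\le m$ and $1\le r\le N$;
- the points $o_j:=(0,r_jM)$, for $1\le j\le n$.

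Join them by straight edges as follows.

- The four *sides* join consecutive corners and bound a diamond.
- For each $r$, *track* $r$ is the path west, $p^-_{m,r},\dots,p^-_{1,r},\ o_{j(r)},\ p^+_{1,r},\dots,p^+_{m,r}$, east.
- For each $i$, *left post* $i$ is the path south, $p^-_{i,1},\dots,p^-_{i,N}$, north. *Right post* $i$ is defined likewise with $p^+$.

The tracks through each $o_j$ are consecutive, so this is a plane drawing. Call it $\Lambda$. Since $m\le N$, the coordinate differences along edges satisfy

$$|\Delta X|\ge|\Delta Y|+M\ \text{ on tracks},\qquad |\Delta Y|\ge|\Delta X|+M\ \text{ on posts}.\tag{1}$$

Let $\ell(e):=\max\{|\Delta X|,|\Delta Y|\}$, an even integer. Each side has length $L$. Each track and each post has length $2L$.

The *left* and *right switches* of track $r$ are $p^-_{i(r),r}$ and $p^+_{i(r),r}$. Obtain $w$ from $\ell$ by making all of the following changes:

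- at each left switch, add $1$ to both incident post edges;
- at each right switch, add $1$ to both incident track edges;
- subtract $2b_i$ from the southernmost edge of left post $i$, and add $2b_i$ to the southernmost edge of right post $i$.

Now expand each switch $p$ into a small circuit $p_1p_2p_3p_4$. Its vertices receive, in this order, the edges that lead from $p$ towards the west, north, east and south. The four new edges are *spokes* and have capacity $1$. Finally, join the west and east corners by an edge $e_0$ of capacity $4N$, drawn outside the diamond. Call the resulting plane graph $\Lambda^+$.

Let $G$ be the dual of $\Lambda^+$, with the same names and capacities for the edges. Let $s$ be the face of $\Lambda^+$ bounded by $e_0$ and the two northern sides. Let $t$ be the face bounded by $e_0$ and the two southern sides. The face inside an expanded switch is a *hub* of $G$. Let $\Sigma$ consist of the two western sides and of the spokes $p_4p_1$ and $p_2p_3$ at every switch.

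**Remark 9** *The instance is eulerian and satisfies Theorem 4(i).*

*Proof.* Let $U$ consist of $p_2,p_4$ for each left switch and $p_1,p_3$ for each right switch. The edges of odd capacity form the cut $\delta(U)$ of $\Lambda^+$. They therefore meet each vertex of $G$ an even number of times. Also $w(\Sigma)=w(\delta(s))=w(\delta(t))=2L+4N$, which is even. The odd faces of $G$ are the north and south corners and the $8N$ vertices of the expanded switches. □

### 5.2 From solutions to packings

**Lemma 10** *Let $x\in Q(A,b)$ be $1/q$-integral. There is a $1/q$-integral packing of value $K$ such that, at the left switch $p$ of each track $r$, the walks containing both spokes at $p_1$ have total weight $x_{j(r)}$.*

*Proof.* Each vertex of an expanded switch is an odd triangular face of $G$. Its boundary together with $e_0$ is an odd $st$-walk. At the left switch of track $r$, give weight $x_{j(r)}$ to the walks at $p_1,p_3$, and weight $1-x_{j(r)}$ to those at $p_2,p_4$. At the right switch, interchange these two weights. The total weight is $4N$, and $e_0$ and all spokes are saturated.

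Let $w'$ be the remaining capacity on the edges of $\Lambda$. It differs from $\ell$ by the terms $\mp2b_i$ on the southernmost post edges, and by the following amounts on each edge incident with a switch of track $r$:

| | track edge | post edge |
|---|---|---|
| left switch | $-x_{j(r)}$ | $+x_{j(r)}$ |
| right switch | $+x_{j(r)}$ | $-x_{j(r)}$ |

We move the vertices of $\Lambda$ so that $w'$ becomes the $\ell_\infty$-length.

- On track $r$, decrease $X$ by $x_{j(r)}$ at its two switches, and by $2x_{j(r)}$ at the vertices between them. This is consistent at each $o_j$.
- At an internal vertex $v$ of left post $i$, add to $Y$ the amount $-2b_i+2\sum x_{j(r)}$, where the sum is over the switches of this post strictly south of $v$. If $v$ is itself the switch of track $r$, add a further $x_{j(r)}$.
- On right post $i$, make the opposite changes to $Y$.

The corners stay fixed, which is consistent at the north corner because $Ax=b$. Now $w'(e)=|\Delta X|$ on tracks and $w'(e)=|\Delta Y|$ on posts. Each $\Delta X$ has changed by at most $2$, and each $\Delta Y$ by at most $4N$. Since $M\ge4N+2$, (1) gives

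$$w'(e)=\max\{|\Delta X|,|\Delta Y|\}=|\Delta f|+|\Delta g|\tag{2}$$

for every edge $e$ of $\Lambda$, where $f:=(X+Y)/2$ and $g:=(X-Y)/2$ in the new coordinates.

At a switch of track $r$, both coordinates are congruent to $x_{j(r)}$ modulo $2/q$. At every other vertex both are multiples of $2/q$. So $f$ and $g$ are $1/q$-integral. Extend them to $\Lambda^+$ by making them constant on each expanded switch.

For each multiple $\lambda$ of $1/q$ with $-L/2\le\lambda<L/2$, take the two cuts of $\Lambda^+$ defined by $f\le\lambda$ and by $g\le\lambda$. Each contains $e_0$, exactly two sides, which are opposite, and no spoke. Removing $e_0$ therefore leaves an odd $st$-join of $G$. Give weight $1/q$ to an odd $st$-walk contained in it. These walks have total weight $2L$, and by (2) they respect $w'$. □

### 5.3 From packings to solutions

A circuit of $G$ *turns at* $p_a$ if it contains both spokes at $p_a$. Let $G_0$ be obtained from $G$ by deleting $s$, $t$ and the hubs. Its vertices are the faces of $\Lambda$ inside the diamond.

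**Lemma 11** *In a packing of value $K$, the walks of positive weight are of two kinds:*

*(i) $st$-paths consisting of two opposite sides and a path of $G_0$, with total weight $L$ for each pair of opposite sides;*

*(ii) $e_0$ together with a circuit that turns at some $p_a$ and otherwise lies in $G_0$.*

*Moreover, each switch $p$ has a number $z(p)\in[0,1]$ such that the weights turning at $p_1,p_2,p_3,p_4$ are $z(p),\,1-z(p),\,z(p),\,1-z(p)$.*

*Proof.* Both $\delta(s)$ and $\delta(t)$ are covers of capacity $K$. So their edges are saturated, and each walk of positive weight has exactly one edge in each of them.

The walks containing $e_0$ thus have total weight $4N$, and each contains an odd circuit avoiding $s$ and $t$. Such a circuit uses an odd spoke. There are only $4N$ odd spokes, so each circuit uses exactly one, and they are all saturated. Each circuit then also uses an even spoke at the same hub. As there are $4N$ even spokes, it uses exactly one, and these too are saturated. This gives (ii), and the saturation of the four spokes at a switch gives the last assertion.

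Every other walk avoids the spokes, and has one side at $s$ and one at $t$. Exactly one of these two sides is odd, so they are opposite. This gives (i). □

Fix such a packing. Put $x_r^-:=z(p)$ for the left switch $p$ of track $r$, and $x_r^+:=1-z(p)$ for its right switch $p$.

**Lemma 12** *There is $x\in Q(A,b)$ with $x_r^-=x_r^+=x_{j(r)}$ for all $r$.*

*Proof.* Suppose $j(r)=j(r')$. Let $R$ follow track $r$ from the west corner to $o_{j(r)}$, and then track $r'$ to the east corner. Then $w(R)=2L+2$.

The curve $R$ cuts the diamond in two, and a path of $G_0$ between the two parts must use an edge of $R$. This applies to every walk of kind (i). It also applies to every circuit that turns at $p_1$ or $p_3$ for one of the two switches $p$ on $R$. These walks are all distinct, so

$$2L+2x_r^-+2(1-x_{r'}^+)\le 2L+2,\quad\text{that is,}\quad x_r^-\le x_{r'}^+.\tag{3}$$

Apply the same argument to the posts, using $p_2$ and $p_4$. Let row $i$ of $A$ have $n_i$ ones. Left post $i$ has capacity $2L+2n_i-2b_i$, and right post $i$ has capacity $2L+2b_i$. Summing over the $r$ with $i(r)=i$, we get

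$$2L+2\sum(1-x_r^-)\le2L+2n_i-2b_i,\qquad 2L+2\sum x_r^+\le2L+2b_i.$$

Hence $\sum x_r^+\le b_i\le\sum x_r^-$. By (3) with $r'=r$, both sums equal $b_i$, and $x_r^-=x_r^+$ for every $r$. By (3) again, this common value depends only on $j(r)$. □

Let $\pi(y)_j$ be the total weight of the walks that contain both spokes at $p_1$, where $p$ is the left switch of track $r_j$. Lemmas 10 and 12 give Theorem 4(iii). Since the vertices of $Q(A,b)$ are rational, convexity then gives (ii). This proves Theorem 4, and with it Theorem 2. □

### 5.4 The extensions

*Proof of Theorem 5.* Take $c$ copies of the instance, and identify all copies of $s$ and all copies of $t$. The result is eulerian, and it is plane because $s$ and $t$ are adjacent. It has a packing of value $cK=w(\delta(s))$, so $\tau=cK$.

Let $E'$ consist of all sides, all odd spokes and all copies of $e_0$. Then $w(E')=2cK$, and every odd $st$-walk has at least two edges in $E'$. A walk with exactly two is either a path through two sides of one copy, or a copy of $e_0$ with a circuit that avoids $s,t$ and has one odd spoke.

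Take a $1/q$-integral packing. Let $a$ be the total weight of the walks with exactly two edges in $E'$, and $a'$ the weight of the rest. Suppose the former saturate the sides and odd spokes of some copy. Using that copy's own edge $e_0$, we obtain a $1/q$-integral packing of value $K$ in it, contrary to Theorem 4. So they leave at least $1/q$ of the capacity of $E'$ unused in each copy, and $2a\le2cK-c/q$. Also $2a+3a'\le2cK$. Hence $3(a+a')\le3cK-c/(2q)$, as required. □

*Proof of Theorem 6.* Delete $s$ and $t$ from $G$, and turn each odd spoke into a demand edge of demand $1$. For each pair of opposite sides, join their ends in $G_0$ by a demand edge of demand $L$. The total at each remaining vertex is unchanged, so the problem is eulerian. The two new edges can be drawn outside the diamond with one crossing. By Lemma 11, multiflows correspond, weight for weight, to packings of value $K$. □

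## 6 The Proof of Theorem 3

It remains to prove the upper bound. We uncross an optimal packing and encode it in a linear program with short rows. We then show that an extreme point of this program is determined, modulo $\frac12\mathbb Z$, by $O(k)$ numbers.

The encoding uses three classical devices: the sum and difference of two flows from two-commodity theory [6], the double cover used for odd paths and walks [3, 15], and odd cuts given by distance functions [16].

Take a plane instance with at most $k$ odd faces. We may assume that the value of $(D)$ is positive and that $s$ lies on the outer face. We may also assume that all degrees are at most three. To arrange this, expand vertices into paths of even edges of capacity $w(E)$. Face parities are preserved, and packings transfer in both directions with the same value and denominator.

Let $T$ be the set of odd faces. The boundary of a set $U$ of faces contains an odd circuit whenever $|U\cap T|$ is odd. For a circuit $C$, let $\operatorname{in}(C)$ be the set of faces inside it. Let $\operatorname{dist}$ denote distance between faces in the dual graph, with lengths $w$.

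### 6.1 Uncrossing

A *route* is a walk from $s$ to $t$ in the ordinary sense. Its parity and its load on the edges are counted with multiplicity. A *plan* is a nonnegative weighting of finitely many routes and odd circuits such that the load is at most $w$ and $\beta\le\gamma$. Here $\alpha,\beta,\gamma$ denote the total weights of odd routes, even routes and odd circuits. The *value* of the plan is $\alpha+\beta$.

Every packing gives a plan of the same value. Conversely, a $1/q$-integral plan gives a $1/q$-integral packing of the same value: pair even routes with odd circuits, reduce modulo two, and take an odd $st$-walk in each resulting odd $st$-join.

**Lemma 13** *There is an optimal plan whose routes and circuits of positive weight satisfy the following:*

*(i) no edge of a route lies strictly inside a circuit;*

*(ii) the sets $\operatorname{in}(C)$ form a laminar family.*

*Proof.* Among optimal plans, minimize first $\gamma$, then the total load, and then $\sum_C y_C\sqrt{|\operatorname{in}(C)|}$. The minimum exists, since a route with more than $2|V|$ edges can be shortened without changing its parity. Clearly $\beta=\gamma$. Each exchange below is made with a small positive weight.

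No circuit has $t$ strictly inside it. Otherwise it would meet an even route, and splicing the two into an odd route would reduce $\gamma$.

Suppose that an edge $e$ of a route lies strictly inside $C$. Then $e$ belongs to a subwalk $P$ of the route with both ends on $C$ and all edges strictly inside $C$. These ends split $C$ into two arcs of opposite parity, one of which may be trivial. Replace $P$ in the route by the arc of the same parity. Replace $C$ by an odd circuit $C'$ contained in the odd closed walk formed by $P$ and the other arc. No load increases. Either the total load decreases, or $e\in C'$ and $\operatorname{in}(C')\subsetneq\operatorname{in}(C)$. Both contradict our choice, so (i) holds.

Suppose that two insides $U,U'$ intersect and are not nested. In one of the pairs $(U\cap U',\,U\cup U')$ and $(U-U',\,U'-U)$, both sets contain an odd number of odd faces. Replace the two circuits by odd circuits in the boundaries of these sets. No load increases. By the minimality of the total load, the new circuits are the entire boundaries. The last objective then decreases, because the square root is strictly increasing and strictly concave. So (ii) holds. □

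### 6.2 A linear program

Fix this plan, and let $H$ be the union of its routes, a connected plane graph. Let $\mathcal S$ consist of the sets $\operatorname{in}(C)\cap T$ and the singletons of $T$. This is a laminar family of at most $2k$ sets, each of odd size.

Write $S^+$ for the smallest member of $\mathcal S$ properly containing $S$, and $u\vee v$ for the smallest member containing $u,v\in T$. We use variables $\eta_S$ for $S\in\mathcal S$, and write $\eta_v$ for $\eta_{\{v\}}$. If $S^+$ or $u\vee v$ does not exist, the corresponding $\eta$ is read as $0$. For a face $f$ of $G$, put

$$h(f):=\max\big(\{0\}\cup\{\eta_v-\operatorname{dist}(v,f):v\in T\}\big).$$

Orient $H$ arbitrarily. For $\Gamma\in\{\emptyset,\Sigma\}$, let $\sigma(e)=-1$ if $e\in\Gamma$ and $\sigma(e)=1$ otherwise, and define

$$(D_\Gamma\psi)(v):=\sum_{e\text{ leaves }v}\psi(e)-\sum_{e\text{ enters }v}\sigma(e)\psi(e).$$

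The *double cover* has vertices $v^+,v^-$ for $v\in V(H)$. Each arc $e=uv$ gives arcs $e^+=u^+v^{\sigma(e)}$ and $e^-=u^-v^{-\sigma(e)}$.

Let $\theta$ be a real function on the arcs of the double cover, and put $\varphi(e)=\theta(e^+)+\theta(e^-)$ and $\psi(e)=\theta(e^+)-\theta(e^-)$. Then $(D_\emptyset\varphi)(v)$ and $(D_\Gamma\psi)(v)$ are the sum and the difference of the net outflows at $v^+$ and $v^-$. Moreover,

$$|\theta(e^+)|+|\theta(e^-)|=\max\{|\varphi(e)|,|\psi(e)|\}.$$

Let $(R)$ be the problem of maximizing $\alpha+\beta$ over $\alpha,\beta,\eta,\varphi,\psi$ subject to

$$\alpha,\beta\ge0,\qquad\eta_S\ge\eta_{S^+}\quad(S\in\mathcal S),\tag{4}$$

$$\eta_u+\eta_v-2\eta_{u\vee v}\le\operatorname{dist}(u,v)\quad(u,v\in T),\tag{5}$$

$$\beta\le\textstyle\sum_{S\in\mathcal S}(\eta_S-\eta_{S^+}),\tag{6}$$

$$D_\emptyset\varphi=(\alpha+\beta)(\chi_s-\chi_t),\qquad D_\Sigma\psi=(\alpha+\beta)\chi_s+(\alpha-\beta)\chi_t,\tag{7}$$

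$$\max\{|\varphi(e)|,|\psi(e)|\}+h(f)+h(g)\le w_e\quad(e\in E(H)).\tag{8}$$

Here $\chi_v$ is the unit vector of $v$, and $f,g$ are the faces of $G$ on the two sides of $e$. Expanding the maxima in (8) makes $(R)$ a linear program with integer data. The coefficient vector of (6) has $\ell_1$-norm at most $4k+1$. Every other coefficient vector has $\ell_1$-norm at most $5$.

**Lemma 14** *The programs $(R)$ and $(D)$ have the same value. A $1/q$-integral feasible solution of $(R)$ yields a $1/(2q)$-integral packing of equal value.*

*Proof.* Start from the fixed plan. Let $\eta_S$ be the weight of the circuits $C$ with $S\subseteq\operatorname{in}(C)$. Then (4) and (6) hold. So does (5), whose left side is the weight of the circuits separating $u$ from $v$. Lift the routes to the double cover for $\Sigma$, starting at $s^+$. Their net flow gives $\varphi,\psi$ satisfying (7).

The circuits that have a given face $f$ inside have weight at least $h(f)$. By Lemma 13(i), no circuit has both faces of an edge of $H$ inside. This gives (8).

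Conversely, take a $1/q$-integral feasible solution. The flow $\theta(e^\pm)=(\varphi(e)\pm\psi(e))/2$ sends $\beta$ units from $s^+$ to $t^+$, and $\alpha$ units from $s^+$ to $t^-$. Decomposing it gives $1/(2q)$-integral routes with load at most $\max\{|\varphi|,|\psi|\}$.

It remains to find the circuits. Call $S$ *active* at level $\lambda\in\frac1q\mathbb Z$ if $\eta_{S^+}<\lambda\le\eta_S$. In that case put

$$U(S,\lambda):=\{f:\eta_v-\operatorname{dist}(v,f)\ge\lambda\text{ for some }v\in S\}.$$

For $v\in S$ and $u\in T-S$ we have $\eta_{u\vee v}<\lambda$. So (4) and (5) give

$$\operatorname{dist}(u,v)>\eta_v-\lambda\qquad\text{and}\qquad\operatorname{dist}(u,v)>(\eta_u-\lambda)+(\eta_v-\lambda).$$

The first inequality shows that $U(S,\lambda)\cap T=S$. Distinct sets active at one level are disjoint, so the second shows that their sets $U(S,\lambda)$ are disjoint. Thus a face $f$ lies in exactly one set of level $\lambda$ if $0<\lambda\le h(f)$, and in none otherwise.

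Give weight $1/q$ to an odd circuit in the boundary of each $U(S,\lambda)$. By (6), the total weight is at least $\beta$. On an edge $e$ with faces $f,g$, the load of these circuits is at most $h(f)+h(g)$. By (8), this settles the edges of $H$.

For any other edge, assume $h(f)\ge h(g)$. If $h(g)=0$, the load is at most $h(f)-h(g)\le w_e$. Otherwise, let $u,v\in T$ attain $h(f),h(g)$, and put $\mu:=\min\{h(g),\eta_{u\vee v}\}$. At each level $0<\lambda\le\mu$, the faces $f$ and $g$ lie in the same set. So the load is at most $h(f)+h(g)-2\mu$. If $\mu=h(g)$, this equals $h(f)-h(g)\le w_e$. If not, then (5) bounds it by

$$\operatorname{dist}(u,v)-\operatorname{dist}(u,f)-\operatorname{dist}(v,g)\le w_e.$$

We have obtained a $1/(2q)$-integral plan of value $\alpha+\beta$. □

### 6.3 Extreme points

The feasible region of $(R)$ contains no line, so we can fix an optimal extreme point $\xi=(\alpha,\beta,\eta,\varphi,\psi)$. Call a number *plain* if it lies in $\frac12\mathbb Z$, or in $\frac12\mathbb Z\pm\eta_v$ for some $v\in T$.

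**Lemma 15** *There is a set $Z$ of at most $6(k+2)$ numbers such that each $\psi(e)$ is the sum of two plain numbers and an element of $\{0\}\cup Z\cup(-Z)$. The same holds for $\varphi$.*

*Proof.* We treat $\psi$, with $\Gamma=\Sigma$. The proof for $\varphi$ is the same with $\Gamma=\emptyset$. Parities refer to $\Gamma$.

The *special* faces of $H$ are those containing a member of $T$, together with one face at $s$ and one at $t$. There are at most $k+2$ of them, and all other faces of $H$ are even.

Every face $f$ of $G$ with $h(f)>0$ lies in a special face. To see this, let $v$ attain $h(f)$, and take a shortest dual path from $v$ to $f$. For each edge $e$ on it, the face $g$ preceding $e$ satisfies $h(g)\ge h(f)+w_e>w_e$. Hence $e\notin E(H)$ by (8).

*Slack edges.* Call $e\in E(H)$ *slack* if $|\psi(e)|+h(f)+h(g)<w_e$, where $f,g$ are its faces in $G$. As $\xi$ is extreme, the columns of $D_\Gamma$ indexed by slack edges are linearly independent. So each component of the slack subgraph is a tree or has exactly one circuit, and that circuit is odd.

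Consider a component with no vertex on a special face. It avoids $s$ and $t$, and $\psi$ is integral on all non-slack edges incident with it. Solve (7) from the leaves inwards, and then around the odd circuit if there is one. This shows that $\psi$ is half-integral on the component.

Let $B$ be the union of all other components. For an edge $e$ outside $B$, the value $\psi(e)$ is half-integral if neither of its faces in $H$ is special. It is plain if exactly one of them is special.

*Regions.* The circuits of $B$ are vertex-disjoint. They divide the sphere into regions, which form a tree under adjacency. Mark each region that contains a special face. Every leaf of the tree is marked, since each side of an odd circuit contains an odd face. Of two adjacent regions at least one is marked, since the component of the circuit between them touches a special face.

Root the tree at a marked region. Every unmarked region then has a marked child, so there are at most $k+2$ unmarked regions. Let $\mathcal R$ consist of the special faces and one face from each unmarked region. Then $|\mathcal R|\le2(k+2)$.

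The faces in each region are connected in the dual of $H$ by edges outside $B$. So this dual has a spanning forest $F$, disjoint from $B$, in which each tree contains exactly one member of $\mathcal R$, its root.

*Subtracting face boundaries.* A face $g\notin\mathcal R$ is even, so its boundary walk lifts to a closed walk in the double cover. The net flow $\theta$ of this walk gives an integer vector $z_g(e):=\theta(e^+)-\theta(e^-)$ with $D_\Gamma z_g=0$. It is supported on the boundary of $g$, and equals $\pm1$ on edges that have $g$ on exactly one side. Also $\sum_g|z_g(e)|\le2$ for every $e$.

Working outwards from the roots, choose numbers $\lambda_g$ so that

$$\psi_0:=\psi-\sum_{g\notin\mathcal R}\lambda_gz_g$$

vanishes on $F$. Each $\lambda_g$ is a signed sum of the values of $\psi$ on the path of $F$ from $g$ to its root. Only the last face on that path can be special, so $\lambda_g$ is plain.

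The graph $H\setminus F$ is connected and has $|\mathcal R|$ faces, and $D_\Gamma\psi_0$ vanishes outside $\{s,t\}$. Repeatedly delete vertices of degree one other than $s,t$; on their edges $\psi_0=0$. Then suppress vertices of degree two other than $s,t$; on their two edges $|\psi_0|$ agrees. By Euler's formula, at most $3|\mathcal R|$ edges remain. So $|\psi_0|$ takes at most $6(k+2)$ nonzero values, and these form $Z$. □

*Proof of Theorem 3.* Let $\rho$ list $\alpha$, $\beta$, the $\eta_S$, and the elements of the two sets given by Lemma 15. It has $r\le14k+26$ entries. By Lemma 15,

$$\xi=\xi_0+J\rho,$$

where $\xi_0$ is half-integral and $J$ is an integer matrix whose rows have $\ell_1$-norm at most $3$.

Let $C\xi=c$ be the system of constraints of $(R)$ that are tight at $\xi$. Its only solution is $\xi$. The system $(CJ)\rho'=c-C\xi_0$ is consistent and has a half-integral right side. By Cramer's rule it has a solution $\rho'$ with $2\Delta\rho'$ integral, where $\Delta$ is the absolute determinant of a largest nonsingular submatrix of $CJ$. (Take $\Delta=1$ if $CJ=0$.)

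This submatrix has at most $r$ rows. The row coming from (6), if present, has $\ell_1$-norm at most $12k+3$, and the others have $\ell_1$-norm at most $15$. Hadamard's inequality gives

$$\Delta\le(12k+3)\,15^{14k+26}.$$

The vector $\xi_0+J\rho'$ solves the tight system, so it equals $\xi$. Thus $\xi$ is $1/(2\Delta)$-integral, and Lemma 14 gives a $1/(4\Delta)$-integral optimal packing. Hence $d(k)\le2^{O(k)}$. Corollary 7 gives the lower bound. □
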